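# Limits of the Rank-One Approximation of High-Order Random Walks: A Trichotomy for Induced Motifs

Claude

*Autonomous unpublished manuscript*

High-order random walks let a clustering algorithm follow a motif chosen by the user, such as a triangle, a loop, or a star. Their stationary distributions are too large to store, so the *HOSPLOC* and *HOSGRAP* algorithms of Zhou et al. are built on the rank-one equation $q=\bar P(q\otimes\cdots\otimes q)$. This article determines, for every connected motif on $k\ge3$ vertices, whether this equation can hold approximately. We count induced copies in simple undirected graphs, and a tuple lying in no copy gives a zero column of $\bar P$. First (*Lower Bound*), unless the motif is a star or contains a $(k-1)$-clique, every probability vector on every graph has $\ell_1$ residual at least an absolute constant, independent of $k$. For the four-node loop, the optimal constant is $1/4$. Second (*Rigidity*), for cliques, every vector of small residual is nearly uniform on an almost complete subgraph, and for fixed $k$ the minimum residual can be approximated within a factor $18k$ in polynomial time. Third (*Hardness*), for each remaining motif the residual can be arbitrarily small, but its minimum on $n$-vertex graphs is NP-hard to approximate within a factor $n^b$, for some $b=b(k)>0$.

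CCS Concepts: • **Mathematics of computing → Graph algorithms**; *Extremal graph theory*;

Additional Key Words and Phrases: High-order random walk, transition tensor, network motif

## 1 INTRODUCTION

Many clustering tasks ask for clusters that preserve a small pattern, or motif. Zhou et al. [19] propose a framework in which the user may choose any motif $\mathbb N$ on $k$ vertices. The motif defines a walk that remembers its last $k-1$ vertices and moves to a random vertex completing them to a copy of $\mathbb N$. To reduce the space from $O(n^{k-1})$ to $O(n)$, they treat the remembered vertices as independent. Stationarity then becomes

$$q=\bar P(q\otimes\cdots\otimes q),\tag{1}$$

where $\bar P$ is the unfolded transition tensor. Their algorithms run a truncated iteration of this equation, and they apply them to triangles, three-node lines, four-node loops, and five-node stars.

Equation (1) has a solution when $\bar P$ is column-stochastic [13]. A motif, however, never defines all columns of $\bar P$, because some tuples have no completion. The exact walk avoids such tuples, while independent samples may hit them. This raises three questions. First (*Q1. Solvability*), for which motifs can the transitions of the motif satisfy Equation (1) approximately, on any graph at all? Second (*Q2. Structure*), what do the approximate solutions look like? Third (*Q3. Computation*), can a near-best one be found efficiently?

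We study these questions for induced copies of connected undirected motifs with $k\ge3$. A *near-clique* is a $(k-1)$-clique with one further vertex, adjacent to some but not all of it. Our contributions are as follows.

(1) **Lower Bound.** If $\mathbb N$ is not a clique, a near-clique, or a star, then the residual of Equation (1) is at least an absolute constant $c_0>0$ (Theorem 1). If the undefined columns are filled in by any rule, that rule supplies at least $c_0$ of the mass of every solution. Only $k$ motifs of each order $k\ge4$ escape this bound.

(2) **Rigidity.** For cliques, a vector of residual $\delta<1/17$ is within $17\delta$ of a column of $\bar P$. This gives an $18k$-approximation of the minimum residual in time $n^{O(k)}$ (Theorem 2).

(3) **Simulation and Hardness.** For stars, and for near-cliques missing at least two edges, Equation (1) approximately simulates any rational substochastic quadratic system (Theorem 3). For every star and near-clique, the minimum residual is NP-hard to approximate (Theorem 4).

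(4) **Applications.** The optimal lower bound for the four-node loop is $1/4$. It tends to $1$ for long loops and for almost all large motifs (Propositions 2 and 3).

Section 2 reviews earlier work and Section 3 defines the problems. Section 4 proves the trichotomy, Section 5 gives the applications, and Section 6 concludes.

## 2 RELATED WORK

### 2.1 Rank-One Approximations of High-Order Markov Chains

In [13], the authors introduce the rank-one approximation and study existence and uniqueness for stochastic tensors. Later, [7] adds teleportation and proves uniqueness for damping factors below $1/(k-1)$. In [4], the authors give further conditions for uniqueness and convergence. They also note that a solution of Equation (1) need not give a stationary distribution of the exact chain. For clustering, [2] fills the undefined columns with a fixed distribution, and [17] fills them using the history of the walk. The method of [18] uses an ordinary walk on a motif-weighted graph, and our results do not apply to it. In [9], the authors prove that several eigenvalue problems for general tensors are NP-hard, partly through the Motzkin–Straus theorem [15], which we also use. To our knowledge, no earlier work determines how the solvability or complexity of Equation (1) depends on the motif.

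### 2.2 Inducibility and Edge Statistics

Inducibility [16] is the largest limiting probability that a random vertex sample induces a given graph. In [1], the authors use a fourth-moment argument to bound the probability of any single nontrivial edge count away from $1$. The bound was improved to $1/e+o(1)$, as the sample grows, in [6, 11, 14], and [11] brought hypercontractivity on the slice to the subject. Our Lemma 1 is a variant of these moment arguments. Theorem 1 must control all vertex-deleted subgraphs of $\mathbb N$ together. These can have $k-1$ different edge counts, so summing the known bounds does not suffice.

## 3 PROBLEM DEFINITION

Let $G=(V,E)$ be a simple undirected graph on $n$ vertices, let $\mathbb N$ have $k\ge3$ vertices, and put $r=k-1$. All vector norms are $\ell_1$ norms. Table 1 lists the main symbols.

Table 1. Symbols

| Symbol | Description |
|---|---|
| $\Gamma(\mathbf a)$ | the completions of a tuple $\mathbf a\in V^r$ |
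| $u_S$ | the uniform distribution on $S$, with $u_\emptyset=0$ |
| $F(q)$ | the right-hand side of Equation (1) |
| $\mathrm{dang}(q)$ | the probability of a tuple with no completion |
| $\mathrm{res}(q)$, $\rho(G)$ | the residual of $q$, and its minimum |

A vertex $c$ is a *completion* of $\mathbf a=(a_1,\dots,a_r)$ if $a_1,\dots,a_r,c$ are distinct and induce a copy of $\mathbb N$. The tuple is *dangling* if it has no completion. The column of $\bar P$ indexed by $\mathbf a$ is $u_{\Gamma(\mathbf a)}$. This is Definition 2 of [19], with $0/0$ read as $0$. For a probability vector $q$ and $\mathbf a\sim q^{\otimes r}$, define

$$F(q)=\mathbb E\,u_{\Gamma(\mathbf a)},\qquad \mathrm{dang}(q)=\Pr[\Gamma(\mathbf a)=\emptyset],\qquad \mathrm{res}(q)=\|F(q)-q\|,$$

and let $\rho(G)=\min_q\mathrm{res}(q)$.

**Problem 1.** *Solvability of the Rank-One Equation*

**Input:** *a connected motif $\mathbb N$.*
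**Output:** *whether $\inf_G\rho(G)=0$.*

**Problem 2.** *Residual Minimization for a Fixed Motif*

**Input:** *a graph $G$.*
**Output:** *a probability vector whose residual approximates $\rho(G)$.*

The residual keeps its meaning when the zero columns are filled in.

**Proposition 1.** *For probability vectors $q$ and $q'$,*

$$\mathrm{dang}(q)\le\mathrm{res}(q),\qquad |\mathrm{res}(q)-\mathrm{res}(q')|\le k\|q-q'\|.$$

*If $q$ solves Equation (1) after the zero columns are replaced by arbitrary probability vectors, then the mass supplied by those columns equals $\mathrm{res}(q)$.*

*Proof.* The first inequality follows from $\|F(q)\|=1-\mathrm{dang}(q)$. The second follows from $\|q^{\otimes r}-q'^{\otimes r}\|\le r\|q-q'\|$. In the last claim, $q-F(q)$ is exactly the nonnegative vector supplied by the filled columns. □

A *card* of $\mathbb N$ is a graph isomorphic to $\mathbb N-v$ for some vertex $v$. A graph is *homogeneous* if it is complete or edgeless. Every tuple that is not dangling has distinct entries and induces a card. The connected motifs with a homogeneous card are exactly the cliques, the near-cliques, and the stars.

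## 4 THE TRICHOTOMY

We begin with a moment estimate and use it to prove the lower bound. We then treat cliques, and finally stars and near-cliques.

### 4.1 Background: Edge Counts of Random Subsets

Let $X$ be a uniformly random $r$-subset of $[m]$, where $m/2\le r\le2m/3$, and let $x_i$ be the indicator of $i\in X$. Hypercontractivity on the slice [5, 12] gives an absolute constant $c_1\ge1$ such that

$$\mathbb E f^4\le c_1(\mathbb E f^2)^2\tag{2}$$

for every polynomial $f$ of degree at most two in the $x_i$. Put $\varepsilon_1=1/(4c_1)$.

Let $U$ be a graph on $[m]$, $m\ge4$, with adjacency matrix $A$, edge density $\mu$, and degrees $d_i$. Define

$$b_i=\frac{d_i-(m-1)\mu}{m-2},\qquad M_{ij}=A_{ij}-\mu-b_i-b_j\ \ (i\ne j),\qquad M_{ii}=0,$$

and $w_i=(r^2b_i^2+\sum_jM_{ij}^2)^{1/2}$. Then $\sum_ib_i=0$, every row of $M$ sums to zero, and $|M_{ij}|\le4$. Write $e(X)$ for the number of edges inside $X$.

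**Lemma 1.** *There are absolute constants $c_2$ and $r_1$ with the following property. If $r\ge r_1$ and $e(X)$ lies in a fixed interval of length $\Delta\ge0$ with probability at least $1-\varepsilon_1$, then $\sum_iw_i^2\le c_2\Delta^2$.*

*Proof.* Let $f=e(X)-y$, with $y$ in the interval. Cauchy–Schwarz and Equation (2) give

$$\mathbb E f^2\le\Delta^2+\sqrt{\varepsilon_1\mathbb E f^4}\le\Delta^2+\tfrac12\mathbb E f^2.$$

Hence $\operatorname{Var}e(X)\le2\Delta^2$. On the other hand,

$$e(X)=\binom r2\mu+(r-1)\sum_ib_ix_i+\sum_{i<j}M_{ij}x_ix_j.$$

By the zero-sum identities, the last two terms have mean zero and are uncorrelated. With $p_j=\mathbb E\,x_1\cdots x_j$, expanding their squares gives

$$\operatorname{Var}e(X)=(r-1)^2(p_1-p_2)\sum_ib_i^2+(p_2-2p_3+p_4)\sum_{i<j}M_{ij}^2.$$

For $p=r/m\in[1/2,2/3]$, we have $p_1-p_2=p(1-p)+O(1/m)$ and $p_2-2p_3+p_4=p^2(1-p)^2+O(1/m)$. Both exceed a positive absolute constant once $r$ is large. □

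### 4.2 A Lower Bound Independent of the Motif

Suppose that almost every sample is a card. Its edge count then varies by at most the *spread* of $\mathbb N$, meaning its maximum degree minus its minimum degree. We show that, when this spread is large, samples avoiding a bounded set of vertices have a much smaller spread. Only one card can have such a small spread, which forces the edge count to be constant.

**Theorem 1 (Uniform Lower Bound).** *There is an absolute constant $c_0>0$ such that, if $\mathbb N$ has no homogeneous card, then*

$$\mathrm{res}(q)\ge\mathrm{dang}(q)\ge c_0$$

*for every graph $G$ and every probability vector $q$.*

*Proof.* Fix $\eta\in(0,1/20]$ with $20^4c_1c_2\eta^2\le\varepsilon_1/2$, and put

$$\Delta_0=\max\{5,\,80c_2/\eta^2\},\qquad J=\max\{36c_2\Delta_0^2,\,c_2/\eta^2\},$$

$$r_0=\max\{r_1,2J\},\qquad c_0=\min\{4^{-r_0^2},\,3^{-J}\varepsilon_1/2\}.$$

If $r\le r_0$, draw $4^r$ independent vertices from $q$. By Ramsey's theorem, some $r$ of the draws contain a repetition or induce a homogeneous graph, and so they are dangling. A union bound gives $\mathrm{dang}(q)\ge\binom{4^r}{r}^{-1}\ge c_0$.

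Now let $r>r_0$, and suppose that $\mathrm{dang}(q)<c_0$. Draw $2r$ independent vertices from $q$. Let $U$ be the graph on $[2r]$ in which two positions are adjacent when their vertices are. By averaging, we can fix an outcome for which a random $r$-subset $X$ fails to induce a card with probability less than $c_0$.

It suffices to find $T\subseteq[2r]$ with $|T|\le J$ such that $U-T$ is homogeneous. Indeed, for any $T$ of this size,

$$\Pr[X\cap T=\emptyset]=\prod_{i=0}^{|T|-1}\frac{r-i}{2r-i}\ge3^{-J}>c_0,\tag{3}$$

so some card would be homogeneous, a contradiction.

Let $\Delta$ be the spread of $\mathbb N$. The edge counts of the cards lie in an interval of length $\Delta$, so Lemma 1 gives $\sum_iw_i^2\le c_2\Delta^2$.

*Case 1: $\Delta\le\Delta_0$.* Let $T=\{i:w_i\ge1/6\}$, so that $|T|\le J$. For distinct $i,j\notin T$,

$$|A_{ij}-\mu|\le|b_i|+|b_j|+|M_{ij}|<1/2.$$

These entries $A_{ij}$ are integers, so they are all equal.

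*Case 2: $\Delta>\Delta_0$.* Let $T=\{i:w_i>\eta\Delta\}$, so that $|T|\le c_2/\eta^2\le J$. From now on, $X$ is a uniform $r$-subset of $[2r]\setminus T$. Put $\zeta_i=\sum_{j\in X}M_{ij}$. The degree of $i\in X$ within $X$ is

$$(r-1)\mu+\sum_{j\in X}b_j+(r-2)b_i+\zeta_i.\tag{4}$$

The first two terms do not depend on $i$, and $|(r-2)b_i|\le w_i\le\Delta/20$. Since the rows of $M$ sum to zero, $|\mathbb E\zeta_i|\le4|T|\le\Delta/20$. Moreover, $\operatorname{Var}\zeta_i\le w_i^2$. Equation (2) and Markov's inequality give

$$\Pr\big[\exists\, i\notin T:|\zeta_i-\mathbb E\zeta_i|>\Delta/20\big]\le\frac{20^4c_1}{\Delta^4}\sum_{i\notin T}w_i^4\le20^4c_1c_2\eta^2\le\frac{\varepsilon_1}2.$$

Outside this event, Equation (4) shows that $X$ has spread at most $0.3\Delta$. By Equation (3), $X$ fails to induce a card with probability at most $3^Jc_0\le\varepsilon_1/2$.

At most one vertex $v$ gives a card $\mathbb N-v$ of spread at most $0.3\Delta$. For such a $v$, the degrees in $\mathbb N$ of all other vertices differ by at most $0.3\Delta+1$. If there were two such vertices, comparison through a third would give $\Delta\le0.6\Delta+2$, contrary to $\Delta>5$.

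Therefore $e(X)$ takes a single value with probability at least $1-\varepsilon_1$. The graph $U-T$ has at least $3r/2$ vertices, so Lemma 1 applies to it with an interval of length zero. Its own coefficients $b_i$ and $M_{ij}$ all vanish, and so it is homogeneous. □

**Remark 1:** The exact walk has no such obstruction. It moves from $\mathbf a$ to $(c,a_1,\dots,a_{r-1})$ with $c\sim u_{\Gamma(\mathbf a)}$. By the symmetry of the adjacency tensor, the distribution proportional to $|\Gamma(\mathbf a)|$ is stationary whenever $G$ contains a copy of $\mathbb N$.

### 4.3 Rigidity for Cliques

For the $k$-clique, the uniform vector on a complete graph with $n\ge k$ vertices has residual at most $\binom r2/n$. Every approximate solution resembles this example.

**Theorem 2 (Rigidity).** *Let $\mathbb N$ be the $k$-clique, and let $\delta=\mathrm{res}(q)$.*

*(a) One step of the exact walk, with dangling tuples discarded, changes $q^{\otimes r}$ by at most $17\delta$.*

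*(b) If $\delta<1/17$, there is a nonempty set $C=\Gamma(\mathbf a)$ with $\|q-u_C\|\le17\delta$. Two independent uniform vertices of $C$ are adjacent with probability at least $1-18\delta$.*

*(c) A probability vector of residual at most $18k\rho(G)$ can be computed in time $n^{O(k)}$.*

*Proof.* Let $\Gamma$ and $\Gamma'$ be the completion sets of two independent tuples from $q^{\otimes r}$. Then $\mathbb E\,q(\Gamma)$ is the probability that $k$ independent draws form a $k$-clique. They do so if none of the three tuples obtained by omitting the first, second, or third draw is dangling, because these tuples cover every pair. Hence $\mathbb E\,q(\Gamma)\ge1-3\delta$, and

$$\mathbb E\,u_{\Gamma'}(\Gamma)=\mathbb E\,F(q)(\Gamma)\ge1-4\delta.$$

For nonempty sets, $\|u_S-u_{S'}\|=2-2|S\cap S'|/\max\{|S|,|S'|\}$. Thus, for all sets, empty or not,

$$\|u_S-u_{S'}\|\le2(1-u_S(S'))+2(1-u_{S'}(S)).$$

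It follows that $\mathbb E\|u_\Gamma-u_{\Gamma'}\|\le16\delta$. By convexity,

$$\mathbb E\|u_\Gamma-q\|\le\mathbb E\|u_\Gamma-F(q)\|+\delta\le17\delta.\tag{5}$$

Drawing the new vertex from $q$ would preserve $q^{\otimes r}$, so Equation (5) proves (a).

For (b), choose $C=\Gamma(\mathbf a)$ with $\|u_C-q\|\le17\delta<1$. This set is nonempty. Two draws from $q$ are adjacent with probability at least $1-\delta$, and replacing $q$ by $u_C$ changes that probability by at most $17\delta$.

For (c), return the best vector among $u_V$ and the nonzero columns of $\bar P$. If $\rho(G)<1/17$, part (b) and Proposition 1 bound its residual by $(17k+1)\rho(G)$. Otherwise, its residual is at most $2\le18k\rho(G)$. □

### 4.4 Simulating Quadratic Systems

For $1\le s\le r$, let $\mathbb S_s$ consist of a star with $s$ leaves and $r-s$ isolated vertices. The $k$-node star is $\mathbb S_r$, and the near-clique missing $s$ edges is the complement of $\mathbb S_s$. Complementing both the graph and the motif leaves every $\Gamma(\mathbf a)$ unchanged, so it suffices to study $\mathbb S_s$. The completions of an independent $r$-set are the vertices adjacent to exactly $s$ of its members. In this subsection $s\ge2$. Implicit constants here and in Section 4.5 depend only on $k$.

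*Definition 1 (Quadratic System).* A quadratic system on $d$ *types* consists of numbers $Q(l\mid i,j)=Q(l\mid j,i)\ge0$, for $i,j,l\in[d]$, with $\sum_lQ(l\mid i,j)\le1$. We write $Q(x)_l=\sum_{i,j}Q(l\mid i,j)x_ix_j$ and $\mathrm{res}_Q(x)=\|Q(x)-x\|$. The system has *denominator* $D$ if all its entries are multiples of $1/D$.

Such a system distinguishes its output from its inputs, whereas an adjacency tensor is fully symmetric. We use a sparse auxiliary graph to mark the output. Put $D'=\binom s2D$ and $t=9s$.

**Lemma 2.** *In time polynomial in $d$ and $D$, one can construct a graph $R$ on $[d]\times[N]$, with $N\ge D$, that has an independent $s$-set and no $K_{t,t}$ subgraph, and in which every $s$ vertices have at least $D'$ common neighbors in each class $\{l\}\times[N]$.*

*Proof.* Let $N$ be the least power of $4^s$ exceeding $d$, $4D'^2$, and a sufficiently large constant. Include each edge with probability $N^{-1/(2s)}$, using $t^2$-wise independent choices. The expected number of copies of $K_{t,t}$ is at most $N^{4t-t^2/(2s)}=N^{-t/2}$.

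For a fixed $s$-set and class, the number of common neighbors is a sum of $81s$-wise independent indicators, with mean $(1-o(1))\sqrt N$. Its central moment of order $80s$ is $O(N^{20s})$. It is therefore below $\sqrt N/2$ with probability $O(N^{-20s})$. There are at most $N^{2s+1}$ choices of set and class, so some outcome has no $K_{t,t}$ and enough common neighbors. It has no $2t$-clique, so Ramsey's theorem gives an independent $s$-set.

The choices can be generated in the standard way, by evaluating a random polynomial of degree less than $t^2$ over the field with $N^4$ elements. This sample space has polynomial size, and we check all its points. □

**The construction.** The *labels* are the vertices of $R$ and one further symbol $\dagger$. The label $(l,j)$ has type $l$. Two labels *clash* if they are equal, if they are adjacent in $R$, or if one is $\dagger$. A set of $s$ labels is *free* if no two of them clash.

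For each free set $B$, with types $i_1,\dots,i_s$, create $D'$ vertices with *base* $B$. Each receives one more label, its *head*. For every $l$, exactly $D\sum_{j<j'}Q(l\mid i_j,i_{j'})$ of these vertices receive distinct common $R$-neighbors of $B$ of type $l$. The rest receive $\dagger$.

Let $V_0$ be the set of all these vertices. Two of them are adjacent in $G$ when they share a label. A head clashes with every label of its base, and $s\ge2$, so

$$\text{the only free subset of the labels of a vertex is its base.}\tag{6}$$

If $k=3$, also attach to each $a\in V_0$ a private clique $Z_a$ of $|V_0|$ new vertices, all adjacent to $a$, and let $Z=\bigcup_aZ_a$. If $k\ge4$, let $Z=\emptyset$.

Let $L$ be the linear map sending a vertex of $V_0$ to the uniform distribution on its $s+1$ labels. Let $\tau$ send each label to its type and discard $\dagger$. For a distribution $p$ on labels, let $\kappa(p)$ be the probability that two independent labels clash. Define a subprobability vector $W(p)$ on $V_0$ as follows: draw $s$ labels independently from $p$ and, if they form a free set, output a uniform vertex with that base. Let $h(p)$ be the resulting subprobability vector of heads.

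**Lemma 3.** *For every distribution $p$ on labels and every distribution $q$ on $V_0$:*

*(a) $\kappa(p)\le5(\max_\ell p(\ell))^{1/t^2}$;*

*(b) $\|F(q)-W(Lq)\|=O(\kappa(Lq))$;*

*(c) $\|LW(p)-\frac{sp+h(p)}{s+1}\|=O(\kappa(p))$;*

*(d) $\tau h(p)\le Q(\tau p)$ coordinatewise, and the difference has norm $O(\kappa(p))$.*

*Proof.* (a) We use the convexity argument of [10]. Let $\sigma=\max_\ell p(\ell)$, and let $e$ be the probability that two labels are adjacent in $R$. By two applications of Jensen's inequality, two independent $t$-tuples are completely joined with probability at least $e^{t^2}$. This event requires a repetition within a tuple, so $e^{t^2}\le t^2\sigma$. Other clashes have probability at most $3\sigma$.

(b) Call $\mathbf a$ *separated* if no labels belonging to different entries clash. This fails with probability at most $\binom r2(s+1)^2\kappa(Lq)$. A separated tuple is an independent $r$-set. No vertex of $Z$ completes it, since such a vertex has only one neighbor in $V_0$.

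A completion in $V_0$ shares a label with each of $s$ entries. These labels form a free set, so they are its base by (6). Conversely, choose $s$ entries and one label from each, and take any vertex with this base. Its head clashes with labels of at least two entries, so the head belongs to no entry. The vertex is therefore adjacent to exactly the chosen entries.

Hence $\Gamma(\mathbf a)$ is a disjoint union of $\binom rs(s+1)^s$ groups of size $D'$. A uniform completion is obtained by choosing $s$ uniform positions, a uniform label at each, and a uniform vertex with that base. Applied to an unconditioned tuple, the same procedure yields $W(Lq)$. The two experiments differ only on tuples that are not separated.

(c) The $s$ labels fail to form a free set with probability at most $\binom s2\kappa(p)$. Apart from this lost mass, each base label has law $p$.

(d) For a free set, the head has type $l$ with probability equal to the average of $Q(l\mid i_j,i_{j'})$ over all pairs. Over all draws, with pairs containing $\dagger$ counted as zero, this average has expectation $Q(\tau p)_l$. The omitted draws have probability at most $\binom s2\kappa(p)$. □

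Let $\pi$ be the stochastic linear map sending a vertex of $V_0$ to the type of a uniform label, with $\dagger$ read as type $1$. It sends vertices of $Z$ to type $1$.

**Theorem 3 (Simulation).** *Let the motif be $\mathbb S_s$ with $2\le s\le r$, and put $\gamma=1/(4t^2)$. For every quadratic system with $d$ types and denominator $D$, the graph $G$ above is constructible in time polynomial in $d$ and $D$, and:*

*(a) every probability vector $q$ satisfies $\mathrm{res}_Q(\pi q)=O(\mathrm{res}(q)^\gamma)$;*

*(b) for every probability vector $x$, there is a probability vector $q$ with*

$$\mathrm{res}(q)+\|\pi q-x\|=O\big((\mathrm{res}_Q(x)+1/D)^\gamma\big).$$

*Proof.* The running time follows from Lemma 2. In each part we define an error $\eta$ and write $y\approx y'$ for $\|y-y'\|=O(\eta)$. We may assume that $\eta$ is below a small constant, since otherwise the claim is trivial.

(a) Let $\delta=\mathrm{res}(q)$ and $\eta=\delta^\gamma$. Let $\theta_\ell$ be the $q$-mass of the vertices carrying label $\ell$. If $k\ge4$, three entries carrying $\ell$ contain a repetition or form a triangle. The tuple is then dangling, so $\theta_\ell^3\le\delta$.

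If $k=3$, every pair in $Z\times Z$ is dangling. Indeed, vertices in the same private clique have equal closed neighborhoods, and vertices in different ones have disjoint closed neighborhoods. Thus $q(Z)\le\sqrt\delta$ and $F(q)(Z)\le2\sqrt\delta$. For adjacent $a,a'\in V_0$, the set $Z_a\cup Z_{a'}$ makes up at least two thirds of the completions. Such pairs therefore have probability at most $3\sqrt\delta$. Equal pairs have probability at most $\delta$, so $\theta_\ell^2\le4\sqrt\delta$.

In both cases, let $q_0$ be $q$ conditioned on $V_0$, and let $p=Lq_0$. Then $\|q-q_0\|$ and $\mathrm{res}(q_0)$ are $O(\sqrt\delta)$, and $\max_\ell p(\ell)=O(\delta^{1/4})$. By Lemma 3(a) and (b), $\kappa(p)=O(\eta)$ and $q_0\approx W(p)$. Applying $L$ and Lemma 3(c) gives $p\approx h(p)$. Lemma 3(d) then gives $\tau p\approx Q(\tau p)$. Finally, $\pi q\approx\tau p$, and $Q$ is $2$-Lipschitz on subprobability vectors.

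(b) Let $\eta=(\mathrm{res}_Q(x)+1/D)^\gamma$. Let $\mathcal P$ be the compact convex set of distributions on $[d]\times[N]$ with type marginal $x$. For $p\in\mathcal P$, obtain $g(p)$ from $h(p)$ by deleting $\dagger$ and multiplying the mass on type $l$ by $\min\{1,x_l/Q(x)_l\}$. The factor is $1$ when $Q(x)_l=0$. By Lemma 3(d), $\tau g(p)\le x$.

Add the missing mass of each type uniformly on its class. This defines a continuous map from $\mathcal P$ to itself, which has a fixed point $p$ by Brouwer's theorem. A label other than $\dagger$ heads at most one vertex of each base, so $\max_\ell p(\ell)\le1/D'+1/N\le2/D$. Hence $\kappa(p)=O(\eta)$. Furthermore, $g(p)\le p$, $g(p)\le h(p)$, and

$$\|g(p)\|\ge\sum_l\min\{x_l,Q(x)_l\}-O(\kappa(p))\ge1-O(\eta).$$

Thus $p\approx h(p)$. Put $q=W(p)/\|W(p)\|$, so that $q\approx W(p)$. Lemma 3(c) gives $Lq\approx p$, and therefore $\pi q\approx x$ and $\kappa(Lq)=O(\eta)$. Since $W$ is $s$-Lipschitz, Lemma 3(b) yields

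$$F(q)\approx W(Lq)\approx W(p)\approx q.\qquad\square$$

### 4.5 Hardness for Stars and Near-Cliques

Let $Y$ be a graph on $[d]$, with adjacency matrix $A_Y$ and independence number $\alpha$. The Motzkin–Straus theorem [15] states that the minimum of $x^T(A_Y+I)x$ over probability vectors is $1/\alpha$. For every fixed $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish $\alpha\ge d^{1-\varepsilon}$ from $\alpha\le d^\varepsilon$ [8, 20].

**Theorem 4 (Hardness).** *Fix a star or near-clique $\mathbb N$. Then $\inf_G\rho(G)=0$. For every fixed $\beta\in(0,1)$, it is NP-hard, given $G$ and $\delta\in(0,1)$, to distinguish*

$$\rho(G)\le\delta\qquad\text{from}\qquad\rho(G)>\delta^\beta.$$

*It is also NP-hard to approximate $\rho(G)$ within a factor $n^b$, for some $b=b(k)>0$.*

*Proof.* We construct from $Y$, in polynomial time, a graph $G$ satisfying

$$\Omega(\alpha^{-1/\gamma})\le\rho(G)\le O(\alpha^{-\gamma})\tag{7}$$

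for the motif $\mathbb S_s$, where $\gamma\in(0,1)$ is a constant. For $k=3$ the only near-clique is the star, so two cases suffice.

*Case 1: $s\ge2$.* Let $Q(\cdot\mid i,j)$ be uniform on $\{i,j\}$ if $i$ and $j$ are distinct and nonadjacent in $Y$, and zero otherwise. Then $Q(x)\le x$ and $\mathrm{res}_Q(x)=x^T(A_Y+I)x$. Theorem 3 with $D=2d$ gives (7).

*Case 2: $s=1$ and $r\ge3$.* Start with a perfect matching on $V_0=[d]\times\{0,1\}$, joining the two vertices with each index $i$. For each $(r-1)$-set $B\subseteq[d]$ containing an edge of $Y$, add a vertex $z_B$ adjacent to the vertices of $V_0$ with index outside $B$. Make the set $Z$ of added vertices a clique.

Consider a tuple in $V_0^r$ with distinct indices, forming a set $S$. Its completions are its $r$ matching partners and the vertices $z_B$ with $B\subset S$. Since $r-1\ge2$, a completion in $Z$ exists exactly when $S$ contains an edge of $Y$.

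For the upper bound, let $q$ be uniform on the vertices indexed by a maximum independent set. By symmetry, the tuples with distinct indices contribute a multiple of $q$ to $F(q)$. The other tuples have probability at most $\binom r2/\alpha$. Hence $\mathrm{res}(q)\le r^2/\alpha$.

For the lower bound, let $\delta=\mathrm{res}(q)$, where we may assume $\delta<1/8$. Three entries in $Z$ make a tuple dangling, so $q(Z)\le\delta^{1/3}$. Conditioning on $V_0$ gives a vector $q_0$ of residual $\delta_0=O(\delta^{1/3})$. Two draws from $q_0$ coincide with probability at most $\delta_0$, so their indices coincide with probability at most $2\delta_0$. If the indices of a tuple are distinct and contain an edge, at least a $1/k$ fraction of its completions lies in $Z$. Such tuples have probability at most $kF(q_0)(Z)\le k\delta_0$. The index marginal $x$ of $q_0$ therefore satisfies

$$1/\alpha\le x^T(A_Y+I)x\le(r^2+k)\delta_0=O(\delta^{1/3}).$$

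This proves (7) with $\gamma=1/3$.

In both cases, taking $Y$ edgeless and $d\to\infty$ shows that $\inf_G\rho(G)=0$. For hardness, put $\varepsilon=\beta\gamma^2/6$ and $\delta=1/\lceil d^{\gamma/3}\rceil$. For large $d$, the bounds (7) give $\rho(G)\le\delta$ when $\alpha\ge d^{1-\varepsilon}$, and $\rho(G)>\delta^\beta$ when $\alpha\le d^\varepsilon$. The last claim follows by taking $\beta=1/2$, since $n\le d^{O(1)}$. □

**Remark 2:** Theorem 2(a) has no analogue for these motifs. In the solutions constructed for $\mathbb S_s$ from edgeless $Y$, a sampled tuple is an independent set with probability $1-o(1)$. After one exact step, it contains an edge with probability at least $1/2-o(1)$. Thus $q^{\otimes r}$ stays far from stationary while $\mathrm{res}(q)\to0$.

## 5 GENERALIZATIONS AND APPLICATIONS

The constant in Theorem 1 is very small. We now give much larger bounds for loops and for typical motifs, and then turn to diffusion cores.

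### 5.1 Loops and Bipartite Networks

The next proof uses the sequential counting method of [16].

**Proposition 2.** *If $\mathbb N$ is a loop on $k\ge4$ vertices, then every $G$ and $q$ satisfy*

$$\mathrm{dang}(q)\ge1-\frac{r!}{2(r-1)^{r-1}}.$$

*For the four-node loop, $\inf_G\rho(G)=1/4$, and the infimum is approached by bipartite graphs.*

*Proof.* Every card is an $r$-vertex path. For an ordered induced path $a_1,\dots,a_r$ in the support of $q$, let $E_i$ be the set of vertices extending $a_1,\dots,a_i$ at $a_i$ to a longer induced path. The sets $E_1,\dots,E_{r-1}$ are disjoint, so $\prod_iq(E_i)\le(r-1)^{-(r-1)}$. Also,

$$\sum_{\text{paths}}q(a_1)\prod_{i=1}^{r-1}\frac{q(a_{i+1})}{q(E_i)}\le1,$$

because the summands are probabilities of distinct outcomes of a sequential sampling process. The tuple is therefore a path in its given order with probability at most $(r-1)^{-(r-1)}$. There are $r!/2$ orders up to reversal, which proves the bound.

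For $r=3$ the bound is $1/4$. On a balanced complete bipartite graph with $q$ uniform, symmetry gives $F(q)=(3/4-o(1))q$. □

Four-node loops in bipartite graphs are always induced. In the user–advertisement model of [19, Section 5.2], a filling rule therefore supplies at least a quarter of every stationary vector, whether or not copies are required to be induced.

### 5.2 Typical Motifs

**Proposition 3.** *For every $\varepsilon>0$, a $1-o(1)$ fraction of labeled motifs on $k$ vertices, as $k\to\infty$, satisfy $\mathrm{dang}(q)\ge1-\varepsilon$ for all $G$ and $q$.*

*Proof.* Fix $j\ge2$. By [3], in almost every $k$-vertex graph, every isomorphism between induced subgraphs on $k-j$ vertices is an identity map. Let $\mathbb N$ have this property, and condition on the first $k-j$ entries of the tuple. They have at most one induced embedding in $\mathbb N$, and the tuple is dangling if they have none.

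The $j$ uncovered vertices have distinct neighborhoods in the image, since otherwise exchanging two of them would violate the property. Unless the tuple is dangling, its remaining $j-1$ entries realize distinct neighborhoods from this list. By Maclaurin's inequality, this has probability at most $j!/j^{j-1}$, which is below $\varepsilon$ for large $j$. □

### 5.3 High-Order Diffusion Cores

The effectiveness theorem of [19] assumes that the walk leaves a cluster $C$ with probability at most $\xi\Phi(C,\mathbb N)$, where $\xi$ is a constant and $\Phi$ is the high-order conductance. Suppose that $\mathbb N$ has no homogeneous card and that the zero columns are filled uniformly, as in the experiments of [2]. By Theorem 1, every stationary vector then satisfies

$$q(V\setminus C)\ge c_0(1-|C|/n).$$

Thus, if $|C|\le n/2$ and $\Phi(C,\mathbb N)<c_0/(2\xi)$, the assumption fails at stationarity. This is so even when $C$ cuts no copy of the motif. It does not contradict the conditional theorem of [19], and it does not bound the quality of a cut returned after a few iterations.

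## 6 CONCLUSION

For induced copies of connected undirected motifs on at least three vertices, the rank-one equation behaves in one of three ways. For cliques, its approximate solutions are nearly uniform on almost complete subgraphs and can be found in polynomial time. For stars and near-cliques, approximate solutions exist on some graphs, but the minimum residual is NP-hard to approximate. For every other motif, the residual is bounded below by an absolute constant. We leave open whether this constant can be taken to be $1/4$, whether the hardness persists at constant accuracy, and how the classification changes for non-induced copies.
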